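\documentclass[11pt,twoside,letterpaper,reqno]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sort}{\textsc{Sort}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\def\etal{\textsl{et al.\@}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Lower Bounds for Sorting $X+Y$ in External Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ and $Y$ be sorted arrays of $n$ records. De Berg and Thite showed
that selection in $X+Y$ costs, up to a constant factor, no more IOs than
scanning the input. We study the cost of reporting all $n^2$ pairs, in order
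of their sums, to a write-only stream. Suppose that records can be copied but
not divided, and that the block size~$B$ and cache size~$M$ satisfy
$2B\le M\le n^{1-\eps}$. We prove that an algorithm with working space~$S$
needs
\[
 \Omega\left(\min\left\{\frac{n^2}{B}\log_{M/B}n,\;
 \frac{n^3}{S}+\frac{n^2}{B}\log_{M/B}M\right\}\right)
\]
IOs, even if it is told the sorted order in advance. If
$S\le nB/\log_{M/B}n$, or if $M\ge n^{\eps}$, this is the full cost of
sorting $n^2$ unrelated numbers. When $M/B$ and $S/n$ exceed suitable
constants we give matching algorithms: for all inputs in these two cases, and
along the whole trade-off if $X$ is an arithmetic progression.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Let $X[0..{n-1}]$ and $Y[0..{n-1}]$ be sorted arrays of numbers, and let
$X+Y$ denote the multiset of the $n^2$ sums $X[i]+Y[j]$. To \emph{sort $X+Y$}
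is to report all pairs $(X[i],Y[j])$ in non-decreasing order of their sums.
The problem arises in multiplying sparse polynomials~\cite{johnson}, in
sweeping arrangements of lines~\cite{steiger}, and in the knapsack algorithm
of Schroeppel and Shamir~\cite{schroeppel}. The output is much larger than
the input, and it is often consumed while it is being produced. The usual
method merges $n$ sorted lists with a heap, which takes $O(n^2\lg n)$ time
and $O(n)$ working space.

Whether these sums are easier to sort than $n^2$ unrelated numbers has been
studied since the work of Harper~\etal~\cite{harper}. By several measures
they are. Only $n^{O(n)}$ orders can occur, and Fredman~\cite{fredman} showed
that $O(n^2)$ comparisons suffice to find the right one. Kane, Lovett, and
Moran~\cite{kane} need just $O(n\lg^2 n)$ comparisons between differences of
sums, and a recent preprint~\cite{realram} achieves $o(n^2\lg n)$ time on the
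real RAM. The structure also helps in selection. Frederickson and
Johnson~\cite{fj} find the sum of a given rank in $O(n)$ time (see also
Kaplan~\etal~\cite{kaplan}), and de Berg and Thite~\cite{dbt} showed that
this gain carries over in full to external memory. In this paper we ask
whether the gains in sorting carry over as well.
\medskip

We work in the model of Aggarwal and Vitter~\cite{av}. A \emph{cache} has
room for $M$ items, a \emph{disk} is divided into blocks of $B$ items, and an
\emph{IO} reads or writes one block. An algorithm is
\emph{cache-oblivious}~\cite{frigo} if it does not use the values of $M$
and~$B$. We fix $0<\eps<1$, let hidden constants depend on it, and assume
throughout that
\begin{equation}\label{eq:range}
  2B\le M\le n^{1-\eps}.
\end{equation}
Sorting $k\ge n$ items takes $O(\sort(k))$ IOs, where
$\sort(k)=(k/B)\log_{M/B}(k/B)$. We write
\[
  \Lambda=\log_{M/B}n ,
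\]
so that $\sort(k)=\Theta(k\Lambda/B)$ whenever $n\le k\le n^2$.

As in the classical lower bounds for sorting and permuting, the input elements
are \emph{indivisible records}: each consists of a key and attached data, and
it can be obtained only by copying it. An \emph{item} is a copy of a record,
or a pair consisting of one record of~$X$ and one of~$Y$. Inside the cache,
items can be copied, paired and taken apart for free. Discarding an item is
free everywhere. A pair can be reported only when both its records are in the
cache. It is then appended to a write-only output stream. The \emph{working
space}~$S$ is the largest number of items stored at any time, including the
input but not the output stream. Our lower bounds charge nothing for
computation, comparisons or bookkeeping. They hold even if the algorithm
knows all keys from the start.
\medskip

Our main result, Theorem~\ref{th:main}, is that in this model sorting $X+Y$
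requires
\begin{equation}\label{eq:main}
 \Omega\left(\min\left\{\sort(n^2),\;
 \frac{n^3}{S}+\frac{n^2}{B}\log_{M/B}M\right\}\right)
\end{equation}
IOs. The only earlier bound we know of is the $\Omega(n^2/B)$ cost of writing
the output.

In linear space, (\ref{eq:main}) becomes $\Omega(\min\{\sort(n^2),n^2\})$,
which is the cost of performing an \emph{arbitrary} permutation of $n^2$
items~\cite{av}. The bound is $\Omega(\sort(n^2))$ as long as
$S\le nB/\Lambda$. Thus the structure of $X+Y$ saves at most a constant
factor until the working space is nearly $B$ times the size of the input. If
$M\ge n^{\eps}$, then it saves at most a constant factor for any amount of
space. One consequence is that a machine that moves records between a
constant number of tapes needs $\Omega(n^2\lg n)$ steps. Another is that the
scanning bound of de Berg and Thite has no counterpart for sorting: no
cache-oblivious algorithm with $n^{1+o(1)}$ space always uses $O(n^2/B)$ IOs,
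even if it may assume $M\ge B^2$.

We complement the lower bound with two simple algorithms, which need $M/B$
and $S/n$ to exceed suitable constants. The first sorts any $X+Y$ with
$O(\sort(n^2))$ IOs in linear space. The second attains the other term
of~(\ref{eq:main}) when $X$ is an arithmetic progression. Our hard inputs are
of this kind, so for arithmetic progressions (\ref{eq:main}) is the exact
trade-off between IOs and space. For general inputs we leave one regime open,
the one in which both $M=n^{o(1)}$ and $S=\omega(nB/\Lambda)$.
\medskip

The two standard ways to prove a sorting bound do not work here. Counting
permutations~\cite{av} gives at most the cost of sorting $O(n)$ numbers,
because the order of $X+Y$ is described by $O(n\lg n)$ bits. Translating a
comparison bound into an IO bound~\cite{akl} is defeated by Fredman's
theorem. We construct an input from a single random permutation, and we show
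that this one permutation obstructs the algorithm again and again, however
the algorithm has arranged its copies of the records in the meantime. The key
step is Lemma~\ref{le:crowded}.

Several ingredients of the proof are known. Cutting an execution into rounds
is due to Hong and Kung~\cite{hong}, and cutting it according to the output
is common in time-space trade-offs~\cite{borodin}. Pippenger and
Valiant~\cite{pippenger} used distances in graphs of bounded degree to bound
the size of routing networks, and Farhadi~\etal~\cite{farhadi} applied such
distances to the graph of an IO-algorithm. The term $(n^2/B)\log_{M/B}M$
corresponds to the transposition bound of Floyd~\cite{floyd} and of Aggarwal
and Vitter~\cite{av}. To prove it for records that are copied many times, we
use the set-intersection argument of indexability theory~\cite{hellerstein}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
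\section{Two Algorithms}\label{se:upper}

We start with the upper bounds, which explain the terms of~(\ref{eq:main}).
In this section $M/B$ is at least a sufficiently large constant. The first
algorithm is built on the following result.

\begin{theorem}[\cite{dbt}]\label{th:dbt}
For sorted arrays $X$ and $Y$ of length~$n$, an element of given rank in
$X+Y$ can be found cache-obliviously with $O(1+n/B)$ IOs, in $O(n)$ time and
space.
\end{theorem}

That algorithm only adds and compares keys. We may therefore make all sums
distinct by treating $X[i]$ as $(X[i],i,0)$ and $Y[j]$ as $(Y[j],0,j)$, with
componentwise addition and lexicographic order. The procedure in
Figure~\ref{fig:band} reports the pairs of ranks $a+1,\ldots,a+k$.

\begin{figure}[ht]
\hrule\medskip
\textsc{Band}$(X,Y,a,k)$:
\begin{enumerate}
\item Select the sums $\alpha$ and $\beta$ of ranks $a+1$ and $a+k$. Place a
      cursor at position $n$, just past the end of~$X$.
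\item\label{st:collect} {\bf for} $j:=0$ {\bf to} $n-1$ {\bf do}
  \begin{enumerate}
  \item Move the cursor left to position $l_j:=|\{i:X[i]+Y[j]<\alpha\}|$.
  \item Move it right over all $i\ge l_j$ with $X[i]+Y[j]\le\beta$, appending
        the pairs $(X[i],Y[j])$ to an array~$Z$. Move it back to~$l_j$.
  \end{enumerate}
\item Sort $Z$ and report its elements.
\end{enumerate}
\medskip\hrule
\caption{Reporting $k$ consecutive elements of $X+Y$.}
\label{fig:band}
\end{figure}

\begin{lemma}\label{le:band}
For $k\ge n$, \textsc{Band} uses $O(\sort(k))$ IOs and $O(k)$ space. If
$M\ge B^2$, this can be achieved cache-obliviously.
\end{lemma}

\begin{proof}
The positions $l_j$ are non-increasing, so the cursor makes $O(n+k)$ unit
moves in step~(\ref{st:collect}). Any $B$ consecutive moves touch at most two
blocks of~$X$, while $Y$ and $Z$ are only scanned. Together with
Theorem~\ref{th:dbt}, this bounds the first two steps by $O(k/B)$ IOs. For
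the last step we use external mergesort~\cite{av} or, if $M\ge B^2$,
funnelsort~\cite{frigo}.
\end{proof}

Calling \textsc{Band} with $k=n$ and $a=0,n,2n,\ldots$ gives the first upper
bound.

\begin{theorem}\label{th:upper}
If (\ref{eq:range}) holds and $M/B$ is at least a suitable constant, then
$X+Y$ can be sorted with $O(\sort(n^2))$ IOs in working space $O(n)$. For
$M\ge B^2$ the algorithm can be made cache-oblivious.
\end{theorem}

When $X$ is an arithmetic progression, extra space lets us move several
records with one random access.

\begin{theorem}\label{th:progression}
Suppose that (\ref{eq:range}) holds, that $M/B$ and $S/n$ are at least
suitable constants, and that $X[i]=X[0]+i\delta$ for some $\delta>0$. Then
$X+Y$ can be sorted in working space~$S$ with
$O(n^3/S+(n^2/B)\log_{M/B}M)$ IOs.
\end{theorem}

\begin{proof}
Write $Y[j]=\delta(u_j+f_j)$, where $u_j$ is an integer and $0\le f_j<1$. We
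must report the pairs in lexicographic order of $(i+u_j,f_j)$. Let
$C=\min\{B,\floor{S/(cn)}\}$ for a suitable constant~$c$. We handle the
values of $i+u_j$ in batches of $C$ consecutive integers. Call $j$
\emph{active} in a batch if the batch meets the interval $[u_j,u_j+n-1]$.
Each $j$ is active in $O(n/C)$ batches. Batches in which no $j$ is active are
skipped.

We sort $Y$ once, by the first batch in which an element is active and then
by~$f_j$. The list of active elements, ordered by~$f_j$, can then be updated
from one batch to the next by a merge. Suppose that $A$ elements are active
in the batch $\{s,\ldots,s+C-1\}$. For each of them, in order, we fetch
$X[s-u_j],\ldots,X[s-u_j+C-1]$, with dummies for positions outside~$X$. We
pair these records with $Y[j]$ and write them as the next row of an
$A\times C$ matrix. Since $C\le B$, a row costs $O(1)$ IOs.

Read column by column, the matrix lists the pairs of the batch in sorted
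order. It can be transposed with $O(1+(AC/B)\log_{M/B}M)$ IOs~\cite{av}. The
numbers $A$ add up to $O(n^2/C)$ over all batches. The total cost is
therefore $O(\sort(n)+n^2/C+(n^2/B)\log_{M/B}M)$, which is within the claimed
bound. The space is $O(nC)$, and this is at most $S$ if $c$ is large enough.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Lower Bound}\label{se:lower}

We now assume only~(\ref{eq:range}), and that $n$ is sufficiently large in
terms of~$\eps$. Let $p=\floor{n/2}$. For a permutation $\pi$ of
$\{0,\ldots,p-1\}$ we define an input by
\[
 X[i]=pi, \qquad\qquad
 Y[j]=\begin{cases} pj+\pi(j) & \text{if } j<p,\\
                    pnj       & \text{if } j\ge p.\end{cases}
\]
Both arrays are sorted, the keys are integers below $n^3$, and all sums are
distinct. The second half of $Y$ is padding.

Every integer $p^2+ps+v$ with $0\le s,v<p$ occurs as a sum. We call it the
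\emph{target} $(s,v)$, and we say that the targets with first coordinate $s$
form \emph{diagonal}~$s$. The targets are consecutive in the sorted order,
diagonal after diagonal, and their ranks do not depend on~$\pi$. What depends
on $\pi$ is the record of $X$ that a target needs. We call the position of
this record in $X$ the \emph{index} of the target. By construction,
\begin{equation}\label{eq:index}
  \text{the target $(s,\pi(j))$ has index $p+s-j$.}
\end{equation}
In particular, the targets on one diagonal have distinct indices.
\medskip

An \emph{execution} is any legal sequence of operations on such an input that
reports consecutive elements of $X+Y$ in sorted order. A \emph{window} is a
contiguous part of an execution. For a given window, let $q$ be its number of
IOs. Let $\sigma$ be the number of items containing a record of~$X$ that are
stored, in the cache or on disk, when the window begins.

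Put $\mu=\ceil{M/B}$ and cut the window after every $\mu$th IO. This yields
$P=\floor{q/\mu}+1$ \emph{rounds}. A round \emph{holds} the index~$i$ if
$X[i]$, alone or in a pair, is in the cache when the round begins or is in a
block at the moment the round reads it.

The \emph{parents} of a round $r$ are the round just before it and, for every
read in~$r$, the round containing the previous IO on the same block. Here
only rounds of the window that come before~$r$ are counted. The \emph{round
graph} is the undirected graph that joins every round to its parents. A round
has at most $\mu+1$ parents. It is also a parent of at most $\mu+1$ rounds,
because each IO has at most one next IO on the same block. So if we put
\[
  \Delta=2\mu+3\le (M/B)^4 ,
\]
then at most $\Delta^d$ rounds lie within distance $d$ of any given round.
Finally, a round is a \emph{source} of $i$ if it holds $i$ and none of its
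parents does.

\begin{lemma}\label{le:rounds}
Every window has the following properties.
\begin{enumerate}
\item[(i)] A round holds at most $3M$ indices, including the indices of all
targets it reports.
\item[(ii)] There are at most $\sigma$ pairs $(r,i)$ such that $r$ is a
source of~$i$.
\item[(iii)] A round reports at most $6M$ targets. If the window reports
$t\ge p$ targets, then $P\ge t/(6M)$ and $q\ge MP/(2B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A round starts with at most $M$ items, and the blocks it reads contain at
most $\mu B\le 2M$ items. Every record that is in the cache at some time
during the round is a copy of a record in one of these items. This
proves~(i).

Let $r$ be a source of~$i$. If $X[i]$ is in the cache when $r$ begins, then
$r$ is the first round, and we charge $(r,i)$ to an item in the cache that
contains~$X[i]$. Otherwise consider the first read in $r$ of a block
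containing~$X[i]$. Suppose the window has an earlier IO on that block. The
last such IO either read the block when it already contained $X[i]$, or wrote
$X[i]$ to it. By the choice of the read, this IO is not in~$r$. Its round is
then a parent of $r$ that holds~$i$, a contradiction. Hence an item
containing $X[i]$ was in the block when the window began, and we charge
$(r,i)$ to it. A charged item determines both $i$ and~$r$, which proves~(ii).

By~(i), a round reports at most $3M<p$ targets from each diagonal. The
targets it reports are consecutive, so they lie on at most two diagonals.
Thus $P\ge t/(6M)\ge 2$, and $q\ge\mu(P-1)\ge MP/(2B)$.
\end{proof}

We first prove the part of the bound that depends on the space. Consider a
window together with a set of consecutive diagonals
$s_0,\ldots,s_0+C-1$ that it reports completely. We refer to their $t=Cp$
targets as the \emph{targets of the window}, and we ignore everything else
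that it reports. The \emph{pattern} of the window consists of $s_0$, $C$, the
round graph, and the round in which each of the $t$ targets is reported. Note
that the pattern says nothing about the contents of any block. Let
\[
  R=\floor{\frac{\eps}{4}\log_\Delta n},
  \qquad\text{so that}\qquad
  \Delta^{2R}\le n^{\eps/2}
  \quad\text{and}\quad R+1\ge\frac{\eps\Lambda}{16}.
\]
Two targets of the window are \emph{close} if their rounds are at distance at
most $2R$ in the round graph. By Lemma~\ref{le:rounds}(iii), each target is
close to at most
\[
  L:=6n^{1-\eps/2}
\]
targets. A target is \emph{crowded} if it is close to a target of the window
that has the same index and lies on an earlier diagonal. Closeness depends
only on the pattern. Which targets are crowded depends only on the pattern
and on~$\pi$.

An uncrowded target needs either a separate copy of its record from before
the window or a copy that has travelled far. The next lemma makes this
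precise.

\begin{lemma}\label{le:cost}
If a window has $t\ge4\sigma$ targets and at most $t/2$ of them are crowded,
then $q\ge (R+1)t/(24B)=\Omega(t\Lambda/B)$.
\end{lemma}

\begin{proof}
For each index $i$, let $H_i$ be the subgraph of the round graph induced by
the rounds that hold~$i$. The earliest round of a component of $H_i$ is a
source of~$i$. By Lemma~\ref{le:rounds}(ii), the graphs $H_i$ therefore have
at most $\sigma$ components altogether.

Place each uncrowded target of index $i$ at the vertex of $H_i$ that reports
it. Any two uncrowded targets of index~$i$ are more than $2R$ apart in the
round graph, since otherwise the later one would be crowded. At most $\sigma$
uncrowded targets are alone in their component. For each of the others, take
a shortest path in $H_i$ to another uncrowded target, and mark the first
$R+1$ rounds of this path in~$H_i$. These rounds are within distance $R$ of
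the start of the path, so no vertex of $H_i$ is marked twice.

A round belongs to at most $3M$ of the graphs~$H_i$. Counting the marks gives
\[
  3MP\;\ge\;(R+1)(t/2-\sigma)\;\ge\;(R+1)\,t/4 ,
\]
and the claim follows from Lemma~\ref{le:rounds}(iii).
\end{proof}

Next we show that one pattern can serve only very few permutations. There may
be far more targets than $\pi$ has random bits, so the events that the
targets are crowded are highly dependent. We get around this by finding a
single diagonal on which the pattern predicts many values of $\pi$ from
earlier values of~$\pi$.

\begin{lemma}\label{le:crowded}
Fix the pattern of a window with $t$ targets. The fraction of the
permutations $\pi$ for which more than $t/2$ targets are crowded is at most
$n^{-\eps p/10}$.
\end{lemma}

\begin{proof}
Let $s$ be a diagonal of the window and let $0\le j<p$. By~(\ref{eq:index}),
the earlier targets of the window with the same index as $(s,\pi(j))$ are
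\[
  (s-d,\;\pi(j-d)) \qquad\text{for } 1\le d\le\min\{j,\,s-s_0\}.
\]
Let $F(s,j)$ be the set of all $v$ such that $(s,v)$ is close to one of them.
Then $(s,\pi(j))$ is crowded if and only if $\pi(j)\in F(s,j)$. Moreover,
since the pattern is fixed, the set $F(s,j)$ is determined by
$\pi(0),\ldots,\pi(j-1)$.

These sets are small on average, for every~$\pi$. Indeed, each triple
$(s,j,v)$ with $v\in F(s,j)$ gives an ordered pair of close targets,
$(s-d,\pi(j-d))$ and $(s,v)$. From this pair we can read off $s$, $v$
and~$d$, and then also~$j$, because $\pi$ is injective. Hence
\[
  \sum_{s,j}|F(s,j)|\le tL ,
\]
and at most $t/4$ pairs $(s,j)$ have $|F(s,j)|>4L$.

Suppose that more than $t/2$ targets are crowded. Then more than $t/4$ pairs
$(s,j)$ satisfy
\begin{equation}\label{eq:predict}
  \pi(j)\in F(s,j) \qquad\text{and}\qquad |F(s,j)|\le 4L .
\end{equation}
So there are a diagonal $s$ and a set $J$ of $h=\ceil{p/4}$ values of~$j$ for
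which (\ref{eq:predict}) holds. There are at most $p\,2^p$ choices for $s$
and~$J$. Given these, choose $\pi(0),\pi(1),\ldots$ in this order. When we
reach $j\in J$, the set $F(s,j)$ is already known, so at most $4L$ values of
$\pi(j)$ satisfy~(\ref{eq:predict}). For $j\notin J$ there are at most $p$
values. As $p!\ge(p/e)^p$ and $4L/p\le 72n^{-\eps/2}$, the fraction of such
permutations is at most
\[
  \frac{p\,2^p\,(4L)^h\,p^{p-h}}{p!}
  \;\le\; p\,(2e)^p\left(\frac{4L}{p}\right)^{h}
  \;\le\; 2^{O(p)}\,n^{-\eps p/8}
  \;\le\; n^{-\eps p/10}. \qedhere
\]
\end{proof}

An algorithm may choose its pattern after seeing~$\pi$, but a cheap window
leaves it too few patterns to choose from. Below, \emph{almost every}~$\pi$
means all but a fraction $O(1/n)$ of the permutations.

\begin{lemma}\label{le:window}
For almost every $\pi$, every window with $t\ge4\sigma$ targets, in every
execution, performs $\Omega(\min\{n,\,t\Lambda/B\})$ IOs.
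\end{lemma}

\begin{proof}
We count the patterns of windows with $q\le\eps p/40$. There are at most
$n^3$ choices for $s_0$, $C$ and~$q$. The round graph is determined if we
state for each IO whether it is a read of a block that was accessed earlier
in the window and, if so, which IO accessed that block last. This gives at
most $n$ choices per IO. Since the targets are reported in order, their
rounds are determined by the number of targets in each round. This gives at
most $6M+1\le n$ choices for each of at most $q+1$ rounds. Altogether there
are at most $n^{\eps p/20+4}$ such patterns.

By Lemma~\ref{le:crowded}, for all but a fraction $n^{4-\eps p/20}$ of the
permutations, none of these patterns has more than half of its targets
crowded. For such a permutation, a window either has $q>\eps p/40$ or is
covered by Lemma~\ref{le:cost}.
\end{proof}

We turn to the part of the bound that holds for any amount of space. Divide
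$\{0,\ldots,p-1\}$ into $\ceil{p/M}$ intervals of length at most~$M$. A
\emph{group} is a set of targets $\{(s,v):v\in I\}$, where $s$ is a diagonal
and $I$ is one of the intervals. Let
\[
  u=\ceil{Mn^{-\eps/2}+16/\eps}
  \qquad\text{and}\qquad \kappa=3u=O(M^{1-\eps/2}).
\]

\begin{lemma}\label{le:groups}
For almost every $\pi$, any two different groups have fewer than $\kappa$
indices in common.
\end{lemma}

\begin{proof}
Groups on the same diagonal have no common index. Consider groups on
diagonals $s$ and $s+d$, where $d>0$, with intervals $I$ and~$I'$.
By~(\ref{eq:index}), their common indices correspond to the values $j$ with
$\pi(j)\in I$ and $\pi(j+d)\in I'$. If there are $3u$ such values, then we
can greedily pick $u$ of them for which the sets $\{j,j+d\}$ are disjoint.
For a uniformly random $\pi$, using $2u\le p/2$, this has probability at most
\[
  \binom{p}{u}\left(\frac{2M}{p}\right)^{2u}
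  \le\left(\frac{4eM^2}{pu}\right)^{u}
  \le\left(12e\,n^{-\eps/2}\right)^{u}
  \le n^{-\eps u/4}\le n^{-4}.
\]
The event depends only on $d$, $I$ and~$I'$, for which there are at most
$n^3$ choices.
\end{proof}

Consequently, a copy of a record cannot serve many groups while it travels
together with a large part of each of them. This gives the second bound.

\begin{lemma}\label{le:anyspace}
For almost every $\pi$, every execution that reports all targets performs
$\Omega((n^2/B)\log_{M/B}M)$ IOs.
\end{lemma}

\begin{proof}
Let $\pi$ be as in Lemma~\ref{le:groups}. Take the whole execution as the
window, so that $t=p^2$ and $\sigma=n$. Put $\theta=\sqrt{6\kappa M}$. Then
$M/\theta=\Omega(M^{\eps/4})$. If $M<6\theta$, then $M=O(1)$ and the lemma
follows from Lemma~\ref{le:rounds}(iii). Otherwise let $D\ge0$ be the largest
integer with
\[
  (2\Delta)^D\le \frac{M}{6\theta}.
\]
Both $1$ and $(\eps/4)\log_{2\Delta}M-O(1)$ are lower bounds on $D+1$, so
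$D+1=\Omega(\log_{M/B}M)$. By Lemma~\ref{le:rounds}(iii) it is enough to show
that $P\ge(D+1)t/(24M)$. In doing so we may assume that $P\le(D+1)t/M$.

For each target, with index $i$ say, we fix a \emph{trace} as follows. Start
at the round that reports it, and repeatedly go to a parent that holds~$i$.
Stop when $D+1$ rounds have been visited or a source of $i$ has been reached.
The rounds of a trace are distinct. A \emph{bundle} is a maximal set of
targets with the same group and the same trace. A target is \emph{good} if
its bundle has at least $\theta$ elements.

We first show that at least half of the targets are good. There are at most
$2t/M$ groups. Both the groups and the rounds cut the sequence of targets
into intervals, so at most $2t/M+P\le 3\cdot2^D\,t/M$ combinations of a group
and a reporting round occur. At most $(\mu+2)^D\le\Delta^D$ different traces
start at a given round. Hence the number of targets that are not good is at
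most $3\theta(2\Delta)^D\,t/M\le t/2$.

Next we show that a round $r$ lies on the traces of at most $6M$ good
targets. For each group, form the set of the indices of its targets whose
trace contains~$r$. Let $A_1,\ldots,A_g$ be those of these sets that have at
least $\theta$ elements, and let $W=\sum_a|A_a|$. Every good target whose
trace contains $r$ is counted in~$W$, because the targets of its bundle have
distinct indices. The sets $A_a$ consist of indices held by~$r$, of which
there are at most $3M$. By the Cauchy--Schwarz inequality,
Lemma~\ref{le:groups}, and $g\le W/\theta$, we get
\[
  \frac{W^2}{3M}\;\le\;\sum_{a,b}|A_a\cap A_b|
  \;\le\; W+g^2\kappa\;\le\; W+\frac{W^2}{6M}.
\]
Thus $W\le 6M$.

A trace with fewer than $D+1$ rounds ends at a source. By
Lemma~\ref{le:rounds}(ii) at most $n$ rounds are sources, so at most
$6Mn\le t/4$ good targets have such a trace. At least $t/4$ good targets
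remain, each with a trace of $D+1$ rounds. Therefore $6MP\ge(D+1)t/4$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Fix $0<\eps<1$, let $n$ be sufficiently large, and let
$2B\le M\le n^{1-\eps}$. There are sorted arrays $X$ and $Y$ of $n$
indivisible records, with integer keys below $n^3$ and with $X$ an arithmetic
progression, for which the following holds for all~$S$. Every execution that
reports the pairs of $X+Y$ in sorted order to a write-only stream, using
working space~$S$, performs
\[
 \Omega\left(\min\left\{\sort(n^2),\;
 \frac{n^3}{S}+\frac{n^2}{B}\log_{M/B}M\right\}\right)
\]
IOs.
\end{theorem}

\begin{proof}
Choose a permutation for which Lemmas~\ref{le:window} and~\ref{le:anyspace}
both hold. We claim that the execution performs
\begin{equation}\label{eq:space}
  \Omega\left(\min\{n^3/S,\;n^2\Lambda/B\}\right)
\end{equation}
IOs. Let $C=\ceil{4S/p}$. Since $S\ge 2n$, we have $C=\Theta(S/n)$. If $C>p$,
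then $n^3/S=O(n)$, and (\ref{eq:space}) follows from Lemma~\ref{le:anyspace}.
Otherwise the execution contains $\floor{p/C}=\Omega(n^2/S)$ disjoint
windows, each reporting $C$ consecutive diagonals. Each of them has
$t=Cp\ge4S\ge4\sigma$ targets. By Lemma~\ref{le:window}, each performs
$\Omega(\min\{n,S\Lambda/B\})$ IOs, and summing gives~(\ref{eq:space}).

Adding (\ref{eq:space}) to the bound of Lemma~\ref{le:anyspace}, and using
$\sort(n^2)=\Theta(n^2\Lambda/B)$, proves the theorem.
\end{proof}

Because the theorem speaks about every execution on one fixed input, it
covers randomized and non-uniform algorithms. It also applies to problems
that contain sorting $X+Y$, provided their input objects are treated as
records. For instance, the lines $y=x-X[i]$ and $y=Y[j]$ cross at abscissa
$X[i]+Y[j]$. So the same bound holds for reporting the crossing pairs of $2n$
lines from left to right. We collect some further consequences.

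\begin{corollary}\label{co:more}
With indivisible records and output in sorted order, the following hold in
the worst case. In (a)--(c) we assume (\ref{eq:range}), and only (a) and (e)
restrict the working space.
\begin{enumerate}
\item[(a)] If $S\le nB/\Lambda$ or $M\ge n^\eps$, then sorting $X+Y$ requires
$\Omega(\sort(n^2))$ IOs.
\item[(b)] If $5n\le k\le nB/\Lambda$, then reporting the pairs of $k$ given
consecutive ranks requires $\Omega(\sort(k))$ IOs.
\item[(c)] If the type and block address of each IO, and the timing of the
reports among the IOs, depend only on $n$, $M$ and~$B$, then sorting $X+Y$
requires $\Omega(\sort(n^2))$ IOs.
\item[(d)] Consider a machine with a constant number of tapes and registers,
in which each cell or register stores one item and each head moves at most
one cell per step. It needs $\Omega(n^2\lg n)$ steps to sort $X+Y$.
\item[(e)] No cache-oblivious algorithm with working space $n^{1+o(1)}$ sorts
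$X+Y$ with $O(1+n^2/B)$ IOs for all $B$ and all $M\ge B^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under either condition in~(a), the second term of the minimum in
Theorem~\ref{th:main} is $\Omega(n^2\Lambda/B)$.

For~(b), let the range of ranks begin at the target $(0,0)$, and take the
whole execution as the window. It reports $\floor{k/p}\le p$ complete
diagonals, so $t\ge k-p\ge4n=4\sigma$. Lemma~\ref{le:window} gives the bound
$\Omega(\min\{n,k\Lambda/B\})=\Omega(k\Lambda/B)$.

In~(c) the whole execution, with all $p$ diagonals, has the same pattern for
every~$\pi$. By Lemma~\ref{le:crowded}, some $\pi$ leaves at most half of the
targets crowded. Now apply Lemma~\ref{le:cost} with $t=p^2$ and $\sigma=n$.

For~(d), let $B=\ceil{\sqrt n}$. Any $B$ consecutive steps touch $O(1)$
blocks of the tapes. Hence $T$ steps can be simulated with $O(1+T/B)$ IOs and
a cache of size $M=O(B)$. Here $\log_{M/B}M=\Omega(\lg n)$, so
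Lemma~\ref{le:anyspace} with $\eps=1/3$ gives $T=\Omega(n^2\lg n)$.

For~(e), run the algorithm with $B=\ceil{(S/n)\lg n}$ and $M=B^2$. Then
(\ref{eq:range}) holds and $S\le nB/\Lambda$, so by~(a) it performs
$\Omega((n^2/B)\log_B n)$ IOs. Since $B=n^{o(1)}$, the factor $\log_B n$ is
unbounded.
\end{proof}

Parts (a) and (b) match Theorem~\ref{th:upper} and Lemma~\ref{le:band},
respectively. Theorems~\ref{th:upper} and~\ref{th:progression} together match
Theorem~\ref{th:main} when $X$ is an arithmetic progression.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

The sorted order of $X+Y$ can be found with few comparisons, but we have seen
that bringing the records into this order is expensive. For indivisible
records and $2B\le M\le n^{1-\eps}$, reporting the pairs in order costs as
many IOs as sorting $n^2$ unrelated numbers, provided that the working space
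is $O(nB/\Lambda)$ or the cache size is polynomial in~$n$.

We have not settled the case in which the cache has size $n^{o(1)}$ and the
working space is unrestricted. Theorem~\ref{th:progression} shows that our
inputs become easy there: with $M\ge B^2$ and space $\Theta(nB)$, they can be
sorted with $O(n^2/B)$ IOs. A stronger lower bound would thus need different
inputs. It would probably need a different method as well, since a window
with many more than $n$ IOs has more possible patterns than $X+Y$ has orders.
Our proofs also say nothing about algorithms that encode records instead of
copying them, or about running time on a RAM.

\end{document}
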